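\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Rc}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\begin{document}

\title{\bf Consistency of the Forest Lasso with Bivariate Splines:\\ A Short Proof without an Oracle Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression coefficients that jump between spatial regions often have to be estimated together with a smooth spatial trend. Zhang, Yu, Zhu and Wang (2024) did this by combining bivariate splines with an adaptive fusion penalty, the forest lasso. Their main theorem gives convergence rates and selection consistency. In this paper, we give a short proof of that theorem. One comparison of two values of the objective bounds the error of the fit, and one partial derivative then excludes every false edge. No oracle estimator, spline basis or matrix inverse is needed. The argument covers every minimizer and improves the smoothing bias from $\rho|\triangle|^{-4}$ to $\rho|\triangle|^{-2}$. We also state the conditions that the original argument uses tacitly, and show by examples that the printed assumptions alone do not suffice.
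\end{abstract}

\noindent{\it Keywords:} Adaptive lasso; Basic inequality; Bivariate splines; Selection consistency; Spanning trees.

\section{Introduction}

Over a large spatial domain, the effect of a covariate may be constant within regions and change abruptly between them, while the baseline response varies smoothly. \citet{zhang2024} proposed a partial linear model for such data. They fit the baseline by a penalized spline over a triangulation, and they find the regions by penalizing coefficient differences along spanning trees. Their Theorem 1 bounds the errors of both components and asserts that the tree edges joining different regions are identified with probability tending to one.

Their proof has several stages. It establishes stability of the Bernstein basis and two-sided eigenvalue bounds for a penalized Gram matrix. It then analyzes an oracle estimator that knows the true edges. Finally, it perturbs that estimator using its signs and checks that the result satisfies all the Karush--Kuhn--Tucker (KKT) conditions. Our aim is to remove this construction and work with the minimizer itself. The contributions are the following.

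\begin{itemize}
\item We reduce the theorem to a deterministic lemma whose proof consists of two displays. The probabilistic input is a lower bound for one quadratic form and two elementary noise bounds.

\item We obtain all three conclusions of the theorem for every minimizer, with a smaller smoothing bias and without the assumption $\rho|\triangle|^{-4}\to0$.

\item We make the hypotheses precise. Read literally, the original statement is false: for instance, it omits its eigenvalue bound and lets the penalty erase a true jump. We prove it under the conditions on which the original argument relies, and we mark each clause that is absent from the printed list.
\end{itemize}

Section \ref{sec:related} describes earlier work, and Section \ref{sec:model} recalls the estimator. The results are stated in Section \ref{sec:theory}. Section \ref{sec:examples} examines the assumptions and is not needed for the proof. Section \ref{sec:discussion} concludes. The assumptions and the complete proofs are in the supplementary material below.

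\section{Related Works}\label{sec:related}

The estimator combines the bivariate penalized splines of \citet{lai2013}, the spanning tree penalty of \citet{li2019} and the adaptive weights of \citet{zou2006}. The only proof of its consistency that we know is that of \citet{zhang2024}. It constructs a candidate solution and verifies the KKT conditions, in the manner of \citet{zhao2006}, \citet{huang2008} and \citet{wainwright2009}.

We follow the other classical route, which obtains a rate first and deduces sparsity from it. This order appears in \citet{fan2001}. A recent instance is \citet[Theorem 5.1]{ghosh2026}, where the dimension is fixed and the full Gram matrix is invertible. The work closest to ours is \citet{geer2011}. They bound the prediction error of a weighted lasso by the so-called basic inequality, under a restricted eigenvalue condition, and then control false positives through that error. \citet{muller2015} apply the basic inequality to a doubly penalized partial linear model, using entropy bounds and a nondegenerate covariance matrix for all the covariates.

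Both steps of our Lemma \ref{lem:main} therefore come from this literature. What shortens them here is that the inactive weights are large enough for a triangle inequality to replace the restricted eigenvalue argument. Our use of the matrix Chernoff inequality to compare empirical and population norms follows \citet{cohen2013}.

\section{Model and Method}\label{sec:model}

At sites $s_1,\dots,s_n$ in a bounded polygonal domain $\Omega\subset\Rc^2$, we observe
\[
y_i=g(s_i)+x_i^\top\beta(s_i)+\epsilon_i,\qquad x_i\in\Rc^p,
\]
where $p$ is fixed, $g$ is smooth and $\beta$ is piecewise constant.

\subsection{Bivariate Splines}

Let $\triangle$ be a triangulation of $\Omega$ with longest edge $h=|\triangle|$. Let $\Sp$ be the space of $C^r$ functions that are polynomials of degree at most $d$ on each triangle, with $r\ge0$ and $d\ge1$ fixed. Roughness is measured by $\Jc(u)=\Jc(u,u)$, where
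\[
\Jc(u,v)=\sum_{\tau\in\triangle}\int_\tau(u_{11}v_{11}+2u_{12}v_{12}+u_{22}v_{22})
\]
and subscripts denote partial derivatives. We write $\ip{a}{b}=n^{-1}a^\top b$, with norm $\|\cdot\|_n$. Inside these expressions a function stands for its vector of values at the sites.

\subsection{The Forest Lasso}

Each covariate has a spanning tree on the sites. Let $\theta\in\Rc^{np}$ list, for each covariate, the $n-1$ differences of its coefficient along the tree edges and the mean of that coefficient over the sites. Then $y=g+X\theta+\epsilon$ for an $n\times np$ matrix $X$ with columns $X_k$.\footnote{This is $\widetilde{\mathbf X}^*$ in \citet{zhang2024}, except that they multiply each mean by $\sqrt n$. The scaling changes neither the fit nor the selected edges, and our proof does not use it. With their scaling the corresponding columns have entries $O(n^{-1/2})$, so the eigenvalue bound that their proof needs cannot hold.} Let $\Ac$ index the differences. The estimator $(\hat g,\hat\theta)$ is any minimizer over $\Sp\times\Rc^{np}$ of
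\[
F(u,\vartheta)=\tfrac12\|y-u-X\vartheta\|_n^2+\rho\Jc(u)+\lambda\sum_{k\in\Ac}\omega_k|\vartheta_k|,
\]
where $\rho\ge0$ and $\lambda>0$. Here $\omega_k=1/w_k$, and $w_k$ is the absolute difference of a pilot estimate across edge $k$. The forest lasso takes the trees to be minimum spanning trees for these pilot differences. We set $\infty\cdot0=0$, so $w_k=0$ forces $\hat\theta_k=0$. A minimizer exists because $F$ is convex, piecewise quadratic and nonnegative.

\section{Theoretical Properties}\label{sec:theory}

Let $\Nc$ consist of the indices of the nonzero entries of $\theta$ and the $p$ unpenalized indices; the original proof also treats the latter as active. Let $Z$ be the matrix with columns $X_k$, $k\in\Nc$, and put
\[
p'=|\Nc|,\qquad q=|\Nc\cap\Ac|,\qquad \Lambda=\lambda\min_{k\notin\Nc}\omega_k .
\]
Our first result is deterministic.

\begin{lem}\label{lem:main}
Let $g_0\in\Sp$, $e=y-g_0-X\theta$ and $\nu=\max_k|\ip{e}{X_k}|$. Suppose that $\max_k\|X_k\|_n\le M$, and that $R\ge0$ satisfies
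\begin{equation}\label{eq:R}
\ip{e}{u+Zb}-2\rho\Jc(g_0,u)+\lambda\sum_{k\in\Nc\cap\Ac}\omega_k|b_k|\le R\,\|u+Zb\|_n
\end{equation}
for all $u\in\Sp$ and $b\in\Rc^{\Nc}$. If $\Lambda>\nu+2MR$, then every minimizer of $F$ satisfies
\[
\|\hat g-g_0+X(\hat\theta-\theta)\|_n\le 2R
\qquad\text{and}\qquad
\hat\theta_k=0\ \text{ for all }k\notin\Nc .
\]
\end{lem}

Condition \eqref{eq:R} involves only the splines and the active columns. The inactive columns enter only through $M$ and $\nu$, so they may be arbitrarily correlated. This suits a tree design, where adjacent edges can have almost identical columns. Bounding the three terms of \eqref{eq:R} by the Cauchy--Schwarz inequality gives the theorem.

\begin{thm}\label{thm:main}
Suppose that Assumptions (A1)--(A5) and (A7) of Appendix \ref{sec:assumption} hold, and let
\[
r_n=h^{d+1}+n^{-1/2}h^{-1}+\rho h^{-2}+\lambda q^{1/2},\qquad \widehat\Nc=\{k:\hat\theta_k\ne0\}.
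\]
Then, uniformly over the minimizers of $F$,
\[
\|\hat\theta-\theta\|=O_P(r_n),\qquad \|\hat g-g\|_{L_2}=O_P(r_n),\qquad \Pb(\widehat\Nc\subseteq\Nc)\to1 .
\]
If also $r_n=o(\min_{k\in\Nc}|\theta_k|)$, then $\Pb(\widehat\Nc=\Nc)\to1$.
\end{thm}

Since $h$ is bounded, $\rho h^{-2}=O(\rho h^{-4})$, and these bounds imply those of \citet[Theorem 1]{zhang2024}. The last condition holds whenever the active coefficients stay away from zero and their error bound tends to zero. It is absent from their statement, but Section \ref{sec:counter} shows that it cannot simply be dropped.

\section{Examples and Remarks on the Assumptions}\label{sec:examples}

\subsection{The Printed Assumptions Do Not Suffice}\label{sec:counter}

Unless stated otherwise, take $p=d=1$, $r=0$, $\rho=0$, $g=0$ and a regular triangulation of the unit square with $h\asymp n^{-1/6}$. The sites are uniform, the $x_i$ and $\epsilon_i$ are uniform on $\{-1,1\}$, and all these variables are independent.

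\emph{The eigenvalue bound.} If instead $x_i\equiv1$, a constant can be moved between $\hat g$ and the mean coefficient without changing $F$. No error bound is then possible.

\emph{Signal strength and active weights.} Let the tree be the path $1,\dots,n$, with $\beta=1$ on the first half and $\beta=2$ on the second. Let $k$ be the middle edge, and give all other edges $\omega=\infty$. Comparison with $F(0,0)$ shows that the residual has norm at most $\|y\|_n\le3$. By stationarity, $\hat\theta_k\ne0$ then requires $\lambda\omega_k\le3$. With $\lambda=4$ and $\omega_k=1$, all of (A1)--(A7) hold and the jump is missed. With $\lambda=1/n$ and $\omega_k=4n$, the error is at least one although $r_n\to0$. So the lower bound on active weights in (A7) must refer to $w_k$, not to $1/w_k$.

\emph{The mesh size.} Suppose that $nh^2=o(\log n)$. There are $m\asymp h^{-2}$ hat functions in $\Sp$ with disjoint supports of equal area, and $n=o(m\log m)$. By the coupon collector theorem, with probability tending to one some support contains no site. Any multiple of that hat function can be added to $\hat g$, so the $L_2$ bound fails.

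\emph{Trees that depend on the errors.} Let $\beta\equiv1$ and $\lambda=1/\log n$, and use the interpolating pilot $x_iy_i\in\{0,2\}$. With probability tending to one, a minimum spanning tree over all pairs of sites has one edge with $w_k=2$, and $w_k=0$ elsewhere. Thus (A7) holds. The pilot itself attains $F=\lambda\to0$. A fit with a constant coefficient has $F\ge\frac12-o_P(1)$, because it lies in a space of dimension $o(n)$ that contains $X\theta$ and is independent of $\epsilon$. Hence a false edge is selected, and the conditioning in (A5) cannot be omitted.

\subsection{The Bound on $p'$ Is Automatic}\label{sec:pprime}

The clause $p'=O(h^{-2})$ in (A3) follows from the rest of (A3). Suppose that deleting the active edges cuts one of the trees into $m\ge2$ pieces. The pieces themselves form a tree, so at least half of them meet at most two active edges. One of these has at most $2n/m$ sites. Its indicator has a coordinate vector $b\in\Rc^{\Nc}$ with
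\[
\|b\|\ge1,\qquad \|b\|_1\le3,\qquad \|Zb\|_n^2\le2M^2/m .
\]
By Hoeffding's inequality and a union bound, all entries of $n^{-1}Z^\top Z$ are uniformly within $o_P(1)$ of their means. Hence \eqref{eq:pop} gives $2M^2/m\ge c-o_P(1)$, and $p'$ is in fact bounded.

\section{Discussion}\label{sec:discussion}

The consistency of the forest lasso rests on one comparison: the penalty on each inactive edge exceeds the largest correlation that a column can have with the residual. That correlation can be bounded before anything is known about the selected edges, so no oracle estimator is needed.

Like the original proof, ours treats the trees as given and assumes that the weights satisfy (A7). It does not verify these assumptions for a pilot computed from the same responses. Lemma \ref{lem:main} holds for arbitrary trees and weights, so it may be a useful starting point for that problem.

\bigskip
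\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix

\section{Assumption}\label{sec:assumption}

We keep the numbering of \citet{zhang2024}. Italics mark the clauses that are missing or ambiguous in their list. As in their proof, $\theta$ and $\Nc$ are nonrandom; both may vary with $n$.

\begin{itemize}
\item[(A1)] $g\in W^{d+1,\infty}(\Omega)$, \emph{and either $r=0$ or $d\ge3r+2$}.

\item[(A2)] The sites have a density bounded above and below by positive constants on $\Omega$.

\item[(A3)] The entries of $X$ are bounded in absolute value by a constant $M$. \emph{With $z_i^\top$ the $i$th row of $Z$, the pairs $(s_i,z_i)$ are independent, $p'=O(h^{-2})$, and for some constant $c>0$,}
\begin{equation}\label{eq:pop}
\E\|u+Zb\|_n^2\ge c\,(\|u\|_{L_2}^2+\|b\|^2)\qquad(u\in\Sp,\ b\in\Rc^{\Nc}).
\end{equation}

\item[(A4)] Each triangle contains a disk of radius $h/\pi_0$ for a constant $\pi_0$, \emph{and $nh^2\ge C_0\log n$ for a sufficiently large constant $C_0$}.

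\item[(A5)] \emph{Conditionally on the sites and $X$,} we have $\Pb(a^\top\epsilon>t\|a\|)\le2e^{-c_1t^2}$ for all $a\in\Rc^n$ and $t>0$, where $c_1>0$ is a constant.

\item[(A6)] $\rho h^{-4}\to0$. (We do not use this.)

\item[(A7)] $h^{d+1}+n^{-1/2}h^{-1}+\rho h^{-4}+\lambda h^{-1}q^{1/2}=o_P(\Lambda)$. With probability tending to one, \emph{the pilot differences $w_k$} with $k\in\Nc\cap\Ac$ are all at least a constant $c_2>0$.
\end{itemize}

The original argument needs the degree condition for spline approximation. Its Gram matrix lemma uses a law of large numbers for the rows, and that lemma fails when $nh^2=o(\log n)$. Its noise bounds treat $X$ as fixed and use $p'=O(h^{-2})$, which Section \ref{sec:pprime} shows to be no restriction.

The printed (A3) names the eigenvalues of $\E\{(1,z_i^\top)^\top(1,z_i^\top)\mid s_i\}$ without bounding them, and the proof then uses a positive lower bound. That bound implies \eqref{eq:pop}: apply it to the vector $(u(s_i),b^\top)^\top$, take expectations and use (A2). Apart from (A7), the weights may depend on the data in any way.

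\section{Notations}

We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_{L_2}^2=\int_\Omega u^2$. The letter $C$ denotes a constant that does not depend on $n$ and may change from line to line. Let $P$ be the orthogonal projection of $\Rc^n$ onto $\{u+Zb:u\in\Sp,\ b\in\Rc^{\Nc}\}$. By (A4) there are $O(h^{-2})$ triangles, so
\begin{equation}\label{eq:dim}
\operatorname{rank}P\le\dim\Sp+p'\le Ch^{-2}.
\end{equation}

\section{Supporting Lemmas}

We quote two published results.

\medskip\noindent
\emph{Spline approximation} \citep[Theorems 10.2 and 10.10]{lai2007}. Under (A1) and the shape condition in (A4), there is $g_0\in\Sp$ such that, on every triangle, the derivatives of $g-g_0$ of order $j\le d$ are bounded by $Ch^{d+1-j}$. Since $\Jc$ vanishes on $\Sp$ when $d=1$, for every $d$ we get
\begin{equation}\label{eq:approx}
\|g-g_0\|_\infty\le Ch^{d+1},\qquad \Jc(g_0)\le C .
\end{equation}

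\noindent
\emph{Matrix Chernoff inequality} \citep[Theorem 1.1]{tropp2012}. Let $W$ be a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $L$, and let $\mu=\lambda_{\min}(\E W)$. Then $\Pb\{\lambda_{\min}(W)\le\mu/2\}\le m\,e^{-\mu/(8L)}$.

\medskip
We also use the inverse inequalities
\begin{equation}\label{eq:inverse}
\|u\|_\infty\le Ch^{-1}\|u\|_{L_2},\qquad \Jc(u)^{1/2}\le Ch^{-2}\|u\|_{L_2}\qquad(u\in\Sp).
\end{equation}
To see them, map each triangle affinely onto a fixed one, where every seminorm on polynomials of degree at most $d$ is bounded by a multiple of the $L_2$ norm. By (A4), the triangle has area of order $h^2$ and the map has derivative $O(h^{-1})$. This gives \eqref{eq:inverse} on each triangle, and hence on $\Omega$.

\begin{lem}\label{lem:design}
Under (A3) and (A4), with probability tending to one,
\[
\|u\|_{L_2}+\|b\|\le C\|u+Zb\|_n\qquad\text{for all }u\in\Sp,\ b\in\Rc^{\Nc}.
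\]
\end{lem}

\begin{proof}
Give the pairs $(u,b)$ the Euclidean norm $(\|u\|_{L_2}^2+\|b\|^2)^{1/2}$. The quadratic forms $\{u(s_i)+z_i^\top b\}^2$ are independent and positive semidefinite. Each has norm at most $Ch^{-2}$, by \eqref{eq:inverse} and $\|z_i\|^2\le M^2p'$. Their sum is $n\|u+Zb\|_n^2$, whose expectation has smallest eigenvalue at least $cn$ by \eqref{eq:pop}. By the Chernoff inequality and \eqref{eq:dim}, the sum has smallest eigenvalue at least $cn/2$, except with probability at most $Ch^{-2}\exp(-nh^2/C)$. This tends to zero by (A4).
\end{proof}

\begin{lem}\label{lem:noise}
Under (A3)--(A5), $\|P\epsilon\|_n+\max_k|\ip{\epsilon}{X_k}|=O_P(r_n)$.
\end{lem}

\begin{proof}
Condition on the sites and $X$. By (A5), $\E(a^\top\epsilon)^2\le C$ for every unit vector $a$. Summing over an orthonormal basis of the range of $P$ and using \eqref{eq:dim} gives $\E\|P\epsilon\|_n^2\le Cn^{-1}h^{-2}\le Cr_n^2$.

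Next, $nr_n^2\ge nh^{2d+2}+h^{-2}\ge n^{1/(d+2)}$: the first summand suffices if $h^2\ge n^{-1/(d+2)}$, and the second suffices otherwise. Since $\|X_k\|\le M\sqrt n$, a union bound gives
\[
\Pb\Big\{\max_k|\ip{\epsilon}{X_k}|>r_n\Big\}\le4np\exp\{-c_1n^{1/(d+2)}/M^2\}\to0.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:main}}

\begin{proof}
Put $u=\hat g-g_0$, $b=(\hat\theta-\theta)_{\Nc}$ and $t=\sum_{k\notin\Nc}|\hat\theta_k|$. Let $f=u+Zb+\sum_{k\notin\Nc}\hat\theta_kX_k$. Then the residual of the fit is $e-f$, and $\|u+Zb\|_n\le\|f\|_n+Mt$.

Expand $F(\hat g,\hat\theta)\le F(g_0,\theta)$, using $\Jc(\hat g)-\Jc(g_0)\ge2\Jc(g_0,u)$ and $|\theta_k|-|\hat\theta_k|\le|b_k|$ for $k\in\Nc$. Together with \eqref{eq:R}, this gives
\begin{align*}
\tfrac12\|f\|_n^2+\Lambda t
&\le\ip{e}{f}-2\rho\Jc(g_0,u)+\lambda\sum_{k\in\Nc\cap\Ac}\omega_k|b_k|\\
&\le R\|u+Zb\|_n+\nu t\;\le\;R\|f\|_n+(\nu+MR)\,t .
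\end{align*}
Since $\Lambda\ge\nu+MR$, we obtain $\|f\|_n\le2R$.

If $\hat\theta_k\ne0$ for some $k\notin\Nc$, then the partial derivative of $F$ in that coordinate exists and vanishes at the minimizer. Thus
\[
\Lambda\le\lambda\omega_k=|\ip{e-f}{X_k}|\le\nu+2MR,
\]
contrary to the hypothesis.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
Take $g_0$ from \eqref{eq:approx}, so that $e=\epsilon+g-g_0$. With probability tending to one, the inequality of Lemma \ref{lem:design} holds and $\omega_k\le1/c_2$ on $\Nc\cap\Ac$. On this event, the Cauchy--Schwarz inequality with \eqref{eq:approx} and \eqref{eq:inverse} gives
\begin{align*}
\ip{e}{u+Zb}&\le(\|P\epsilon\|_n+Ch^{d+1})\,\|u+Zb\|_n,\\
2\rho|\Jc(g_0,u)|&\le C\rho h^{-2}\|u\|_{L_2},\\
\lambda\sum_{k\in\Nc\cap\Ac}\omega_k|b_k|&\le C\lambda q^{1/2}\|b\|.
\end{align*}
By Lemma \ref{lem:design}, condition \eqref{eq:R} therefore holds with $R=\|P\epsilon\|_n+Cr_n$. Also $\nu\le\max_k|\ip{\epsilon}{X_k}|+Ch^{d+1}$. Lemma \ref{lem:noise} shows that $R$ and $\nu$ are $O_P(r_n)$. Since $h$ is bounded, (A7) gives $r_n=o_P(\Lambda)$. Hence Lemma \ref{lem:main} applies with probability tending to one.

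When it applies, every minimizer has $\widehat\Nc\subseteq\Nc$, so $X(\hat\theta-\theta)=Z(\hat\theta-\theta)_{\Nc}$. Lemma \ref{lem:design} then yields
\[
\|\hat g-g_0\|_{L_2}+\|\hat\theta-\theta\|\le2CR=O_P(r_n),
\]
and \eqref{eq:approx} allows us to replace $g_0$ by $g$. Finally, if $r_n=o(\min_{k\in\Nc}|\theta_k|)$, then $\|\hat\theta-\theta\|<\min_{k\in\Nc}|\theta_k|$ with probability tending to one. In that case no coordinate in $\Nc$ is estimated as zero, and $\widehat\Nc=\Nc$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Cohen et al.(2013)]{cohen2013}
Cohen, A., Davenport, M.~A., and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. \emph{Foundations of Computational Mathematics}, 13:819--834.

\bibitem[Fan and Li(2001)]{fan2001}
Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{Journal of the American Statistical Association}, 96:1348--1360.

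\bibitem[Ghosh et al.(2026)]{ghosh2026}
Ghosh, S., Gupta, S., and Ghosh, S. (2026). L-PASSO: Adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator. arXiv:2610.38092.

\bibitem[Huang et al.(2008)]{huang2008}
Huang, J., Ma, S., and Zhang, C.-H. (2008). Adaptive Lasso for sparse high-dimensional regression models. \emph{Statistica Sinica}, 18:1603--1618.

\bibitem[Lai and Schumaker(2007)]{lai2007}
Lai, M.-J. and Schumaker, L.~L. (2007). \emph{Spline Functions on Triangulations}. Cambridge University Press.

\bibitem[Lai and Wang(2013)]{lai2013}
Lai, M.-J. and Wang, L. (2013). Bivariate penalized splines for regression. \emph{Statistica Sinica}, 23:1399--1417.

\bibitem[Li and Sang(2019)]{li2019}
Li, F. and Sang, H. (2019). Spatial homogeneity pursuit of regression coefficients for large datasets. \emph{Journal of the American Statistical Association}, 114:1050--1062.

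\bibitem[M\"uller and van de Geer(2015)]{muller2015}
M\"uller, P. and van de Geer, S. (2015). The partial linear model in high dimensions. \emph{Scandinavian Journal of Statistics}, 42:580--608.

\bibitem[Tropp(2012)]{tropp2012}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434.

\bibitem[van de Geer et al.(2011)]{geer2011}
van de Geer, S., B\"uhlmann, P., and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). \emph{Electronic Journal of Statistics}, 5:688--749.

\bibitem[Wainwright(2009)]{wainwright2009}
Wainwright, M.~J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Transactions on Information Theory}, 55:2183--2202.

\bibitem[Zhang et al.(2024)]{zhang2024}
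Zhang, X., Yu, S., Zhu, Z., and Wang, X. (2024). Spatial heterogeneous additive partial linear model: A joint approach of bivariate spline and forest lasso. arXiv:2404.11579.

\bibitem[Zhao and Yu(2006)]{zhao2006}
Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{Journal of Machine Learning Research}, 7:2541--2563.

\bibitem[Zou(2006)]{zou2006}
Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{Journal of the American Statistical Association}, 101:1418--1429.

\end{thebibliography}

\end{document}
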